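\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\Pff}{\mathcal P_{\rm ff}}
\newcommand{\Pfr}{\mathcal P_{\rm fr}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\opnm}[1]{\lVert #1\rVert_{\rm op}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{Def}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Bregman Growth Conditions for Convex-Concave Saddle-Point Problems: Linear, Quadratic and Exponential Complexity}
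\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean spaces, quadratic growth of the Lagrangian gap is as good as strong convexity: restarted primal-dual methods solve a bilinear saddle-point problem with condition number $\kappa$ in $\mathcal O(\kappa|\ln\epsilon|)$ iterations. With Bregman distances there are two growth conditions, depending on which argument holds the solution. Relative strong convexity supplies one of them, which we call forward growth, while the restart argument needs the other. We determine the cost of this difference. According as neither, one or both of the variables have only forward growth, the complexity of Bregman proximal methods is $\Theta(\kappa|\ln\epsilon|)$, $\Theta(\kappa^2|\ln\epsilon|)$ or $\Theta(e^{\pi\kappa}|\ln\epsilon|)$. In the last case the optimal convergence factor lies between $1-4e^{-\pi\kappa}$ and $1-e^{-\pi\kappa}$. The upper bound holds in all normed spaces and rests on a Hilbert inequality for Bregman distances with the sharp constant. Moreover, an exponential lower bound persists for arbitrary deterministic methods that know the geometry and choose their own convex regularizers.
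\end{abstract}

\tableofcontents

\section{Introduction}
Let $\X$ and $\Y$ be finite dimensional normed spaces, let $f$ and $g$ be proper closed convex functions on them, and let $A:\X\to\Y^*$ be linear. We study the problem
\begin{equation}\label{eq:saddle}
\min_{x\in\X}\max_{y\in\Y}\ \mathcal L(x,y)=f(x)+\dual{Ax,y}-g(y).
\end{equation}
Given a saddle point $(\hx,\hy)$, the error of $z=(x,y)$ is measured by the Lagrangian gap
\[
\G(z):=\mathcal L(x,\hy)-\mathcal L(\hx,y).
\]
The geometry is described by prox-functions $\phi$ and $\psi$ with Bregman distances $D_\phi$ and $D_\psi$.

Suppose that $f-\mu_f\phi$ and $g-\mu_g\psi$ are convex and that $\opnm A\le\kappa\sqrt{\mu_f\mu_g}$. Then the accelerated Bregman primal-dual method ABPD-PS of Luo has complexity $\mathcal O(\kappa|\ln\epsilon|)$ \cite[Theorem 5.2]{Luo}. This relative convexity also implies the growth inequality \cite[Lemma 2.3]{Luo}
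\begin{equation}\label{eq:growth}
\G(z)\ge\mu_fD_\phi(x,\hx)+\mu_gD_\psi(y,\hy).
\end{equation}
In \cite[Section 7]{Luo}, the method is run with zero convexity parameters and restarted, and growth of the gap is the only consequence of relative convexity that the analysis uses. However, the quantities to be bounded at a restart are $D_\phi(\hx,x)$ and $D_\psi(\hy,y)$, so \eqref{eq:growth} is applied there with the arguments interchanged. For quadratic prox-functions this makes no difference. For the entropy, with $\hx$ inside the simplex, $D_\phi(\cdot,\hx)$ is bounded and $D_\phi(\hx,\cdot)$ is not.

This leads to our question: \emph{what convergence rate does \eqref{eq:growth} alone allow?} It is not clear beforehand that any linear rate depending only on $\kappa$ is possible. We show that one is, and that the best such rate is exponentially slow in $\kappa$; see Table~\ref{tab}.

\begin{table}[h]
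\centering\renewcommand\arraystretch{1.5}
\begin{tabular}{c|c|c|c}
\hline
Growth terms & $D_\phi(\hx,x),\ D_\psi(\hy,y)$ & $D_\phi(x,\hx),\ D_\psi(\hy,y)$ & $D_\phi(x,\hx),\ D_\psi(y,\hy)$\\
\hline
Complexity & $\Theta(\kappa|\ln\epsilon|)$ & $\Theta(\kappa^2|\ln\epsilon|)$ & $\Theta(e^{\pi\kappa}|\ln\epsilon|)$\\
\hline
Upper bound & restart argument of \cite{Luo} & Theorem \ref{thm:up-fr} & Theorem \ref{thm:up-ff}\\
Lower bound & \cite{ZHZ} & Theorem \ref{thm:low-fr} & Theorem \ref{thm:low-ff}\\
\hline
\end{tabular}
\caption{Number of iterations of a Bregman proximal method needed to reduce $\G$ by the factor $\epsilon$, for $\kappa\ge2$ and small $\epsilon$. The last two columns hold with absolute constants for all $\epsilon\le\kappa^{-2}$.}
\label{tab}
\end{table}

\subsection{Literature review}
\subsubsection{Growth conditions and restart}
Bregman methods for \eqref{eq:saddle} include mirror-prox \cite{Nem} and the nonlinear primal-dual method of Chambolle and Pock \cite{CP}. In the Euclidean setting, restarts turn sublinear rates into linear ones under sharpness or error bounds; see \cite{AHLL,Fercoq} and, for conic programs, \cite{DLY}. Restarts in other norms usually assume that the prox-function is bounded above by a multiple of the squared norm \cite{JN}.

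For minimization, a Bregman growth condition was introduced by Zhang, Dai, Guo and Peng \cite{ZDGP}; see also \cite{BBCTW}. It has the solution in the first argument. One can pass from \eqref{eq:growth} to that form by means of the symmetry coefficient $\inf_{x\ne v}D_\phi(x,v)/D_\phi(v,x)$ of \cite{BBT}. The resulting complexity depends on this coefficient, which may be zero. We know of no earlier rate under \eqref{eq:growth} in terms of $\kappa$ alone.

\subsubsection{Lower bounds}
Zhang, Hong and Zhang \cite{ZHZ} proved the bound $\Omega(\kappa|\ln\epsilon|)$ with a Euclidean quadratic game. It applies to every column of Table~\ref{tab}, and appears to be the best bound previously available for the last two. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} ruled out acceleration under relative smoothness by designing the prox-function together with the objective, an idea that we also use. Aguirre and Ostrovskii \cite{AO} recently did so for the entropy.

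Exponential bounds are known for games accessed through best responses, in terms of the Littlestone dimension \cite{AADDF,HK}. The triangular payoff pattern of our hard game is the threshold pattern studied in \cite{AADDF}. Those works consider neither proximal steps nor linear rates.

\subsection{Main contribution}
\begin{itemize}
\item[(i)] We extend Hilbert's inequality, with its constant $\pi$, from squared Euclidean norms to Bregman distances on arbitrary normed spaces (Lemma~\ref{lem:hilbert}).
\item[(ii)] From it we derive a method with the nonergodic rate $(1-e^{-\pi\kappa})^k$ under \eqref{eq:growth}, for every dimension, norm and prox-function (Theorem~\ref{thm:up-ff}).
\item[(iii)] We construct matrix games satisfying \eqref{eq:growth} on which every Bregman proximal method, with any step sizes and any restart rule, has
\[
\G(z_k)\ge(1-4e^{-\pi\kappa})^k\,\G(z_0)
\]
up to a prescribed horizon (Theorem~\ref{thm:low-ff}). Thus the two bounds differ by a factor of about $4$ in the asymptotic iteration count. If the arguments of one distance in \eqref{eq:growth} are interchanged, the complexity drops to $\Theta(\kappa^2|\ln\epsilon|)$ (Theorems~\ref{thm:up-fr} and \ref{thm:low-fr}).
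\item[(iv)] We show that changing the regularizer is not a general remedy. In a suitable geometry, fully known to the method, no deterministic method can guarantee any decrease of the gap within $e^{\kappa/76}-4$ oracle calls (Theorem~\ref{thm:known}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} defines the problem and algorithm classes. Section~\ref{sec:hilbert} proves the Hilbert inequality, and Section~\ref{sec:upper} gives the two methods and their rates. The matching lower bounds are in Section~\ref{sec:lower}, and the bound for general deterministic methods is in Section~\ref{sec:known}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
As in \cite{Luo}, a \emph{prox-function} is a continuously differentiable function $\phi$ on a convex set $\dom\phi$ which is $1$-convex, that is,
\[
D_\phi(x,v):=\phi(x)-\phi(v)-\dual{\nabla\phi(v),x-v}\ge\tfrac12\nm{x-v}^2\quad\forall\,x,v\in\dom\phi .
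\]
We assume $\dom f\subset\dom\phi$ and $\dom g\subset\dom\psi$. On $\R^n$, the duality pairing is the standard one, $|\cdot|$ is the Euclidean norm, $x^{(j)}$ is the $j$-th coordinate of $x$, and $E_i:={\rm span}\{e_1,\dots,e_i\}$ with $E_0=\{0\}$. The indicator function of a set $C$ is $\delta_C$. Throughout, $\kappa\ge2$.

\subsection{Two growth conditions}
Write $\G(z)=F(x)+G(y)$, where
\[
F(x):=f(x)-f(\hx)+\dual{A(x-\hx),\hy},\qquad G(y):=g(y)-g(\hy)-\dual{A\hx,y-\hy}.
\]
The pair $(\hx,\hy)$ is a saddle point exactly when $F,G\ge0$.

\begin{Def}
Let $\mu_f>0$. We say that $f$ has \emph{forward growth} if $F(x)\ge\mu_fD_\phi(x,\hx)$ on $\dom f$, and \emph{reverse growth} if $F(x)\ge\mu_fD_\phi(\hx,x)$ on $\dom f$. The definitions for $g$ use $G,\mu_g,\psi$. Among all problems and geometries with $\opnm A\le\kappa\sqrt{\mu_f\mu_g}$, let $\Pff(\kappa)$ consist of those where $f$ and $g$ have forward growth, and $\Pfr(\kappa)$ of those where $f$ has forward growth and $g$ has reverse growth.
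\end{Def}

Thus the growth assumption of $\Pff(\kappa)$ is \eqref{eq:growth}. In both classes,
\begin{equation}\label{eq:qg}
F(x)\ge\frac{\mu_f}2\nm{x-\hx}^2,\qquad G(y)\ge\frac{\mu_g}2\nm{y-\hy}^2 .
\end{equation}
Hence linear perturbations of $f$ and $g$ have compact sublevel sets, and the subproblems in Section~\ref{sec:upper} are solvable.

\begin{lem}\label{lem:br}
If $x$ minimizes $f+\dual{A\,\cdot,\bar y}$, then $F(x)\le-\dual{A(x-\hx),\bar y-\hy}$. If $y$ minimizes $g-\dual{A\bar x,\cdot}$, then $G(y)\le\dual{A(\bar x-\hx),y-\hy}$.
\end{lem}
\begin{proof}
Compare the minimal values with the values at $\hx$ and $\hy$, respectively.
\end{proof}

\subsection{The Bregman proximal algorithm class}
We adapt the span classes of \cite{DTAB,ZHZ}. For $p\in\X^*$, $u\in\dom f$, $\gamma\ge0$ and $t\ge1$, a \emph{proximal step} for $f$ computes
\begin{equation}\label{eq:prox}
\argmin_x\ \big\{f(x)+\dual{p,x}+\gamma\,\phi(u+t(x-u))\big\},
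\end{equation}
where $\phi=+\infty$ outside its domain. For $\gamma=0$ we mean the minimizer of $f+\dual{p,\cdot}$ with the least value of $\phi$, which corresponds to an infinite step size. The usual Bregman step has $t=1$, and the step of ABPD-PS with zero convexity parameters has $t>1$.

A pair of subspaces $(U,P)$ of $\X$ and $\X^*$ is \emph{$f$-closed} if $\nabla\phi(U\cap\dom\phi)\subset P$ and the result of \eqref{eq:prox} lies in $U$ whenever $p\in P$ and $u\in U\cap\dom f$. We define $g$-closed pairs in the same way.

\begin{Def}\label{def:class}
Let $\X^0={\rm span}\{x_0\}$ and $\Y^0={\rm span}\{y_0\}$. Let $\X^{k+1}$ be the first space of the smallest $f$-closed pair containing $(\X^k,A^*\Y^k)$, and $\Y^{k+1}$ the first space of the smallest $g$-closed pair containing $(\Y^k,A\X^k)$. A \emph{Bregman proximal method} is any method whose iterates satisfy $z_k\in\X^k\times\Y^k$.
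\end{Def}

Any number of proximal steps is allowed between two rounds of matrix-vector products. The class contains mirror-prox, the nonlinear method of \cite{CP}, and ABPD-PS with restart \cite[Algorithm 3]{Luo}, where one iteration of each counts as two rounds.

\section{A Hilbert Inequality for Bregman Distances}\label{sec:hilbert}
We use an averaged form of the Hilbert kernel $1/d$. For integers $d\ge1$, set
\[
h_d:=\int_0^1\!\!\int_0^1\frac{\dd s\dd t}{d+s-t}=(d+1)\ln(d+1)-2d\ln d+(d-1)\ln(d-1),
\]
and let $h_0=0$ and $h_{-d}=-h_d$. Since $dh_d=\int_0^12(1-s)(1-s^2/d^2)^{-1}\dd s$, we have
\begin{equation}\label{eq:hd}
1\le dh_d\le h_1=2\ln2\qquad\forall\,d\ge1 .
\end{equation}
The next proof follows the subharmonic function method for conjugate function inequalities \cite{Pic}. A link between uniform convexity and harmonic extensions is also known from \cite{Xu}. Here we need neither homogeneity nor an upper bound on the prox-functions.

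\begin{lem}\label{lem:hilbert}
Assume $\opnm A\le\kappa\sqrt{\mu_f\mu_g}$. Let $\hx,x_1,\dots,x_N\in\dom\phi$ and $\hy,y_1,\dots,y_N\in\dom\psi$, and put
\[
M_{ij}:=\dual{A(x_i-\hx),y_j-\hy},\qquad D_i:=\mu_fD_\phi(x_i,\hx)+\mu_gD_\psi(y_i,\hy).
\]
Then for all weights $0\le w_1\le\dots\le w_N$,
\begin{equation}\label{eq:hilbert}
\sum_{i,j=1}^Nw_{\min\{i,j\}}\,h_{j-i}\,M_{ij}\le\pi\kappa\sum_{i=1}^Nw_iD_i .
\end{equation}
\end{lem}
\begin{proof}
With $w_0=0$ we have $w_{\min\{i,j\}}=\sum_l(w_l-w_{l-1})\mathbf 1_{\{i,j\ge l\}}$. So \eqref{eq:hilbert} is a nonnegative combination of the unweighted inequalities for the blocks $\{l,\dots,N\}$, and we may assume $w_i\equiv1$.

For $\omega\in\R^N$, let $X\omega=\sum_i\omega_i(x_i-\hx)$ and $Y\omega=\sum_i\omega_i(y_i-\hy)$. On the open simplex $\Sigma=\{\omega:\omega_i>0,\ \sum_i\omega_i<1\}$, define
\[
P(\omega):=\mu_fD_\phi(\hx+X\omega,\hx)+\mu_gD_\psi(\hy+Y\omega,\hy).
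\]
A Bregman distance is convex in its first argument, so
\begin{equation}\label{eq:jensen}
0\le P(\omega)\le\sum_i\omega_iD_i .
\end{equation}
Moreover, $1$-convexity gives
\begin{equation}\label{eq:mono}
\dual{\nabla P(\omega+\zeta)-\nabla P(\omega),\zeta}\ge\mu_f\nm{X\zeta}^2+\mu_g\nm{Y\zeta}^2 .
\end{equation}

Fix $0<\delta<2\pi/N$ and consider the arcs $I_i=((i-1)\delta,i\delta)$ of the unit circle. From now on, let $\omega_i$ be the harmonic extension to the unit disc of the function $\mathbf 1_{I_i}$, and let $\widetilde\omega_i$ be its harmonic conjugate with $\widetilde\omega_i(0)=0$. Then $\omega=(\omega_i)$ maps the open disc into $\Sigma$. We claim that
\[
B:=\kappa P(\omega)+\dual{AX\omega,Y\widetilde\omega}
\]
is subharmonic. If $P$ is $C^2$, then \eqref{eq:mono} and the Cauchy--Riemann equations $\partial_1\widetilde\omega=-\partial_2\omega$, $\partial_2\widetilde\omega=\partial_1\omega$ yield
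\[
(\partial_1^2+\partial_2^2)B\ge\kappa\sum_{l=1}^2\big(\mu_f\nm{X\partial_l\omega}^2+\mu_g\nm{Y\partial_l\omega}^2\big)-2\dual{AX\partial_1\omega,Y\partial_2\omega}+2\dual{AX\partial_2\omega,Y\partial_1\omega}.
\]
This is nonnegative because $2|\dual{Ax,y}|\le\kappa(\mu_f\nm x^2+\mu_g\nm y^2)$. In general, mollifications of $P$ inherit \eqref{eq:mono} and converge to $P$ uniformly on compact subsets of $\Sigma$. The claim follows.

Since $B(0)\ge0$, the integral of $B$ over each circle of radius $r<1$ is nonnegative. Each $\omega_i$ has integral $\delta$ with respect to the angle, so \eqref{eq:jensen} implies
\[
0\le\kappa\delta\sum_iD_i+\sum_{i,j}M_{ij}\int_0^{2\pi}(\omega_i\widetilde\omega_j)(re^{{\rm i}s})\dd s .
\]
The last integral vanishes for $i=j$. As $r\to1$, both factors converge in $L^2$, and for $i\ne j$ the integral tends to
\[
\frac1{2\pi}\int_{I_i}\int_{I_j}\cot\frac{s-t}2\dd t\dd s=\frac\delta\pi h_{i-j}+\mathcal O(\delta^3).
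\]
Dividing by $\delta$ and letting $\delta\to0$ proves \eqref{eq:hilbert}.
\end{proof}

\section{Algorithms and Convergence Rates}\label{sec:upper}
\subsection{Forward growth in both variables}
Under \eqref{eq:growth}, the gap gives no control of the terms $D_\phi(\hx,\cdot)$ that proximal steps put into a Lyapunov function. Algorithm~\ref{alg} therefore uses no regularization. Each variable is a best response to an average of the history of the other, as in fictitious play \cite{Brown}, with weights taken from Lemma~\ref{lem:hilbert}.

\begin{algorithm}[H]
\caption{Best responses with harmonic memory for $\Pff(\kappa)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\kappa$ and $z_0=\widetilde z_0\in\dom f\times\dom g$.
\STATE Set $\theta=1-e^{-\pi\kappa}$ and $\Lambda=\sum_{d\ge1}h_d\theta^d$.
\FOR{$k=1,2,\ldots$}
\STATE Compute $(\bar x_k,\bar y_k)=\Lambda^{-1}\sum_{d\ge1}h_d\theta^d\,z_{\max\{k-d,0\}}$.
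\STATE Take $x_k\in\argmin_x\{f(x)+\dual{Ax,\bar y_k}\}$ and $y_k\in\argmin_y\{g(y)-\dual{A\bar x_k,y}\}$.
\STATE Set $z_k=(x_k,y_k)$ and $\widetilde z_k=\theta\widetilde z_{k-1}+(1-\theta)z_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Any choice of minimizers is allowed. With the choice made in \eqref{eq:prox} for $\gamma=0$, this is a Bregman proximal method.

\begin{thm}\label{thm:up-ff}
For every problem in $\Pff(\kappa)$ and all $k\ge1$, Algorithm~\ref{alg} satisfies
\[
\G(z_k)\le230\kappa^2e^{\pi\kappa}(1-e^{-\pi\kappa})^k\,\G(z_0),\qquad
\G(\widetilde z_k)\le230\kappa^2(1-e^{-\pi\kappa})^k\,\G(z_0).
\]
\end{thm}
\begin{proof}
Define $M_{ij}$ as in Lemma~\ref{lem:hilbert} for all $i,j\ge0$. Fix $N$, and put $r_k=\sum_{d\ge k}h_d\theta^d$ and $S=\sum_{k=1}^N\theta^{-k}\G(z_k)$. By Lemma~\ref{lem:br},
\[
\Lambda\,\G(z_k)\le\sum_{j=1}^{k-1}h_{k-j}\theta^{k-j}(M_{jk}-M_{kj})+r_k(M_{0k}-M_{k0}).
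\]
We multiply by $\theta^{-k}$ and sum over $k$. Since $h$ is odd, we obtain
\begin{equation}\label{eq:sum}
\Lambda S\le\sum_{i,j=1}^N\theta^{-\min\{i,j\}}h_{j-i}M_{ij}+\sum_{k=1}^N\theta^{-k}r_k(M_{0k}-M_{k0})=:\mathbb I_1+\mathbb I_2 .
\end{equation}
Lemma~\ref{lem:hilbert} with $w_i=\theta^{-i}$, followed by \eqref{eq:growth}, gives $\mathbb I_1\le\pi\kappa S$.

For $\mathbb I_2$, we use \eqref{eq:qg} and the Cauchy--Schwarz inequality:
\[
|M_{0k}|+|M_{k0}|\le2\kappa\Big(\sqrt{F(x_0)G(y_k)}+\sqrt{F(x_k)G(y_0)}\Big)\le2\kappa\sqrt{\G(z_0)\G(z_k)} .
\]
By \eqref{eq:hd}, we have $\theta^{-k/2}r_k\le h_1\sum_{d\ge k}\theta^{d/2}/d$. Copson's inequality \cite[Theorem 331]{HLP} states that $\sum_k(\sum_{d\ge k}c_d/d)^2\le4\sum_dc_d^2$ for $c_d\ge0$. It yields
\[
\sum_{k\ge1}\theta^{-k}r_k^2\le\frac{4h_1^2}{1-\theta}\le8e^{\pi\kappa}.
\]
Therefore $\mathbb I_2\le2\kappa\sqrt{8e^{\pi\kappa}\G(z_0)S}$.

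Finally, \eqref{eq:hd} and $\kappa\ge2$ imply
\[
\Lambda\ge\sum_{d\ge1}\frac{\theta^d}d+(h_1-1)\theta\ge\pi\kappa+\frac38 .
\]
Inserting the three estimates into \eqref{eq:sum} gives $S\le228\kappa^2e^{\pi\kappa}\G(z_0)$. Both claims follow, because $\G(z_N)\le\theta^NS$ and, by convexity, $\G(\widetilde z_N)\le\theta^N\big(\G(z_0)+(1-\theta)S\big)$.
\end{proof}

In particular, $\G(\widetilde z_k)\le\epsilon\G(z_0)$ as soon as $k\ge e^{\pi\kappa}\ln(230\kappa^2/\epsilon)$.

\begin{rem}
Algorithm~\ref{alg} uses only the number $\kappa$. It is enough that \emph{some} norms and prox-functions place the problem in $\Pff(\kappa)$; they need not be known or computable.
\end{rem}

\subsection{Forward growth in one variable}
If $g$ has reverse growth, a Bregman form of Uzawa's iteration \cite{AHU} suffices. With $\beta=2\kappa^2\mu_g$, let
\begin{equation}\label{eq:uzawa}
\begin{aligned}
x_{k+1}&\in\argmin_x\{f(x)+\dual{Ax,y_k}\},\\
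y_{k+1}&=\argmin_y\{g(y)-\dual{Ax_{k+1},y}+\beta D_\psi(y,y_k)\}.
\end{aligned}
\end{equation}
One iteration takes two rounds in Definition~\ref{def:class}.

\begin{thm}\label{thm:up-fr}
For every problem in $\Pfr(\kappa)$ and all $k\ge0$, the scheme \eqref{eq:uzawa} satisfies
\[
\G(z_{k+1})\le4\kappa^2\Big(1+\frac1{2\kappa^2}\Big)^{-k}\G(z_0).
\]
\end{thm}
\begin{proof}
Let $d_k=D_\psi(\hy,y_k)$. The optimality condition for $y_{k+1}$ and the three-term identity for $D_\psi$ give
\[
G(y_{k+1})\le\dual{A(x_{k+1}-\hx),y_{k+1}-\hy}+\beta\big(d_k-d_{k+1}-D_\psi(y_{k+1},y_k)\big).
\]
Adding the bound of Lemma~\ref{lem:br} for $F(x_{k+1})$, we find
\begin{align*}
\G(z_{k+1})-\beta(d_k-d_{k+1})&\le\dual{A(x_{k+1}-\hx),y_{k+1}-y_k}-\frac\beta2\nm{y_{k+1}-y_k}^2\\
&\le\frac{\opnm A^2}{2\beta}\nm{x_{k+1}-\hx}^2\le\frac12F(x_{k+1}).
\end{align*}
Hence $\frac12F(x_{k+1})+G(y_{k+1})\le\beta(d_k-d_{k+1})$. Reverse growth gives $(\beta+\mu_g)d_{k+1}\le\beta d_k$ and $\mu_gd_0\le\G(z_0)$. Since $\G(z_{k+1})\le2\beta d_k$, the proof is complete.
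\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}
Both hard problems are posed on the simplex
\[
\Delta:=\{x\in\R^n:1\ge x^{(1)}\ge\dots\ge x^{(n)}\ge0\},
\]
whose vertices are $v_0=0$ and $v_i=e_1+\dots+e_i$. The solution will be $v_n$. Put $\xi_i=v_i-v_n$. Then $\xi_0,\dots,\xi_{n-1}$ is a basis, $e_i=\xi_i-\xi_{i-1}$, and $\Delta\cap E_i$ is the convex hull of $v_0,\dots,v_i$.

\subsection{A prox-function that preserves supports}
We want $D_\phi(\cdot,v_n)$ to be close to a prescribed quadratic form, while proximal steps reveal no new coordinate. A smoothed elastic net does this.

\begin{lem}\label{lem:kernel}
Let $\nm x^2=x^\top Qx$ with $Q$ positive definite, let $R=\max_i\nm{\xi_i}$, and let $\lambda>1$. There is a prox-function $\phi$ with domain $\Delta$ such that:
\begin{itemize}
\item[(i)] $D_\phi(v_i,v_n)\le\frac\lambda2\nm{\xi_i}^2$ for all $i$, and $D_\phi(v_n,0)\le7R\sum_i\nm{\xi_i}$;
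\item[(ii)] if $f=\delta_\Delta+\dual{\ell,\cdot}$ with $\ell\in E_i$, then $(E_i,E_i)$ is $f$-closed.
\end{itemize}
\end{lem}
\begin{proof}
Put $c_j=3R\nm{e_j}$. For small $\delta>0$, let $Q_\delta=(Q^{-1}-\delta I)^{-1}$ and let $\phi$ be the restriction to $\Delta$ of the Moreau envelope
\[
\phi(x)=\min_{u\in\R^n}\Big\{\frac12u^\top Q_\delta u+\sum_jc_j|u^{(j)}|+\frac1{2\delta}|x-u|^2\Big\}.
\]
It is continuously differentiable. The quadratic form $\frac12u^\top Q_\delta u+\frac1{2\delta}|x-u|^2-\frac12\nm x^2$ has minimum $0$ over $u$ for every $x$, so it is jointly convex. Thus $\phi-\frac12\nm\cdot^2$ is convex, and $\phi$ is a prox-function.

The minimizer $u$ satisfies
\begin{equation}\label{eq:env}
\nabla\phi(x)=\frac{x-u}\delta=Q_\delta u+s,\qquad s^{(j)}\in c_j\,\partial|\cdot|(u^{(j)}).
\end{equation}
Hence $u=(I+\delta Q_\delta)^{-1}(x-\delta s)=x+\mathcal O(\delta)$ uniformly on $\Delta$. As $\delta\to0$, it follows that $\phi(x)\to\frac12\nm x^2+\dual{c,x}$ on $\Delta$ and $\nabla\phi(v_n)\to Qv_n+c$. Also $\phi(0)=0$ and $\nabla\phi(0)=0$. Therefore
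\[
D_\phi(v_i,v_n)\to\tfrac12\nm{\xi_i}^2,\qquad D_\phi(v_n,0)\to\tfrac12\nm{\xi_0}^2+\sum_jc_j<7R\sum_i\nm{\xi_i},
\]
which proves (i) for small $\delta$.

On $\Delta$ we have $\nm x\le2R$, so $|(Qx)^{(j)}|\le2R\nm{e_j}$. For small $\delta$, this gives $|(Q_\delta u)^{(j)}|<c_j$ for all $x\in\Delta$. If $x^{(j)}=0$ and $u^{(j)}\ne0$, the $j$-th coordinates of $(x-u)/\delta$ and $Q_\delta u+s$ would have opposite signs, contrary to \eqref{eq:env}. Thus $x^{(j)}=0$ implies $\partial_j\phi(x)=0$, and $\nabla\phi(\Delta\cap E_i)\subset E_i$.

Let $\Pi$ be the coordinate projection onto $E_i$. It maps $\Delta$ into itself, and by the last inclusion,
\[
\phi(v)-\phi(\Pi v)=D_\phi(v,\Pi v)\ge\tfrac12\nm{v-\Pi v}^2\qquad\forall\,v\in\Delta .
\]
Now let the data $p$ and $u$ of \eqref{eq:prox} lie in $E_i$. Replacing a feasible $x$ by $\Pi x$ leaves $f(x)+\dual{p,x}$ unchanged and replaces the argument $v$ of $\phi$ by $\Pi v$. This strictly lowers $\phi$ unless $x\in E_i$, which proves (ii).
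\end{proof}

\subsection{A matrix game}
In the following game, the player who picks the later vertex wins. The logarithm behind the exponential bound is that of triangular truncation \cite{KP}, and the Fourier factorization below is analogous to the one for circulants in \cite{Mat}.

\begin{thm}\label{thm:low-ff}
For every $N\ge1$ there is a problem in $\Pff(\kappa)$ on which every Bregman proximal method started at $z_0=0$ satisfies
\[
\G(z_k)\ge(1-4e^{-\pi\kappa})^k\,\G(z_0),\qquad0\le k\le N .
\]
Moreover, $\mu_fD_\phi(\hx,x_0)+\mu_gD_\psi(\hy,y_0)\le7e^{\pi\kappa}\G(z_0)$.
\end{thm}
\begin{proof}
Let $n=N+1$ and $\rho=(1-4e^{-\pi\kappa})^{1/2}$. Then $\rho<\tanh(\pi\kappa/2)$, so $\lambda:=\pi\kappa/(2\artanh\rho)>1$.

\emph{The game.} Put $a_i=\rho^{4i}/2$ and $b_i=\rho^{4i+2}/2$ for $0\le i<n$, and $a_n=b_n=0$. On $\X=\Y=\R^n$, define
\begin{equation}\label{eq:game}
f(x)=\delta_\Delta(x)-(a_0+b_0)x^{(1)},\qquad g=\delta_\Delta,\qquad
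\dual{A\xi_i,\xi_j}=\begin{cases}b_j,&i\le j,\\-a_i,&i>j.\end{cases}
\end{equation}
The last formula is consistent with $\xi_n=0$. For $\hx=\hy=v_n=-\xi_0$, it gives $F(v_i)=a_i$ and $G(v_i)=b_i$. As $F$ and $G$ are affine on $\Delta$, this pair is a saddle point. Taking differences in $i$ and $j$ shows that the only nonzero entries of $A$ are
\begin{equation}\label{eq:bidiag}
\dual{Ae_j,e_j}=a_j+b_{j-1},\qquad\dual{Ae_{j+1},e_j}=-(a_j+b_j).
\end{equation}
In particular, $AE_i\subset E_i$ and $A^*E_i\subset E_{i+1}$.

\emph{The norms.} The function
\[
w(t)=\sum_{d=1,3,5,\dots}\rho^d\sin(dt)=\frac{\rho(1+\rho^2)\sin t}{|1-\rho^2e^{2{\rm i}t}|^2}
\]
is positive on $(0,\pi)$. It satisfies $\int_0^\pi w\dd t=2\artanh\rho$ and $\int_0^\pi w(t)\sin(dt)\dd t=\frac\pi2\rho^d$ for odd $d\ge1$. Let $\nu$ be the probability measure on $(0,\pi)$ with density proportional to $w$. Define injective real-linear maps $T_1,T_2:\R^n\to L^2(\nu;\mathbb C)$ by
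\[
T_1\xi_j=(\rho e^{{\rm i}t})^{2j},\qquad T_2\xi_j=(\rho e^{{\rm i}t})^{2j+1},\qquad0\le j<n,
\]
and set $\nm x_\X=\nm{T_1x}_{L^2(\nu)}$ and $\nm y_\Y=\nm{T_2y}_{L^2(\nu)}$. For $i,j<n$ and $d=2(j-i)+1$,
\[
\frac{2\artanh\rho}\pi\,{\rm Im}\int T_2\xi_j\,\overline{T_1\xi_i}\dd\nu=\frac12\,{\rm sign}(d)\,\rho^{2i+2j+1+|d|}=\dual{A\xi_i,\xi_j}.
\]
By bilinearity and the Cauchy--Schwarz inequality, $\opnm A\le\frac2\pi\artanh\rho=\kappa/\lambda$.

\emph{Growth.} Take $\phi$ and $\psi$ from Lemma~\ref{lem:kernel} for these two norms. Since $\frac12\nm{\xi_i}_\X^2=a_i$, we have $D_\phi(v_i,\hx)\le\lambda F(v_i)$. This extends from the vertices to $\Delta$, because $D_\phi(\cdot,\hx)$ is convex and $F$ is affine. The same holds for $G$, since $\frac12\nm{\xi_i}_\Y^2=b_i$. Thus the problem lies in $\Pff(\kappa)$ with $\mu_f=\mu_g=1/\lambda$. By Lemma~\ref{lem:kernel}(i), each initial distance is at most $7/(1-\rho^2)=\frac74e^{\pi\kappa}$. As $\G(z_0)\ge\frac12$, the last claim follows.

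\emph{The iterates.} By Lemma~\ref{lem:kernel}(ii), the pair $(E_i,E_i)$ is $f$-closed for $i\ge1$ and $g$-closed for $i\ge0$. Induction with \eqref{eq:bidiag} gives $\X^k\subset E_{\lceil k/2\rceil}$ and $\Y^k\subset E_{\lfloor k/2\rfloor}$. The gap is infinite outside $\Delta\times\Delta$, so for $k\le N$,
\[
\G(z_k)\ge a_{\lceil k/2\rceil}+b_{\lfloor k/2\rfloor}=\rho^{2k}\,\frac{1+\rho^2}2=\rho^{2k}\G(z_0).\qedhere
\]
\end{proof}

Consequently, at least $\frac15e^{\pi\kappa}|\ln\epsilon|$ iterations are needed to guarantee $\G(z_k)\le\epsilon\G(z_0)$. Together with Theorem~\ref{thm:up-ff}, this gives the last column of Table~\ref{tab}. It also shows that the constant $\pi$ in Lemma~\ref{lem:hilbert} cannot be lowered.

\begin{rem}
The bound on the initial distances does not depend on $N$. Hence the convergence factor cannot be improved by measuring the initial error with $D_\phi(\hx,x_0)$ and $D_\psi(\hy,y_0)$, as the Lyapunov functions of \cite{Luo} do. The game \eqref{eq:game} is not relatively strongly convex, so there is no conflict with \cite[Theorem 5.2]{Luo}.
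\end{rem}

\subsection{A simplex constrained least squares problem}
The next result shows that \eqref{eq:uzawa} cannot be accelerated, even if $g$ and $\psi$ are Euclidean quadratics. A related loss of acceleration is known for minimization under a quadratic upper bound at the solution \cite{GTD}.

\begin{thm}\label{thm:low-fr}
For every $N\ge1$ there is a problem in $\Pfr(\kappa)$ on which every Bregman proximal method started at $z_0=0$ satisfies
\[
\G(z_k)\ge\tfrac13(1-\kappa^{-2})^k\,\G(z_0),\qquad0\le k\le N .
\]
\end{thm}
\begin{proof}
Let $n=N+1$, $\rho=1-\kappa^{-2}$, $B=\rho/(1-\rho)=\kappa^2-1$ and $T=\rho^2/(1-\rho^2)$. Then
\[
B-T=\frac\rho{1-\rho^2},\qquad B^2+T=2B(B-T).
\]
With $e_{n+1}=0$, define $Ae_i=B\rho^{i-1}(e_{i+1}-e_i)$ and $b=-(B+1)e_1$. Take $f=\delta_\Delta$ and $g(y)=\frac12|y|^2+\dual{b,y}$, so that the primal problem is $\min_{x\in\Delta}\frac12|Ax-b|^2$. We use the norms $\nm x_\X=|Ax|$ and $\nm y_\Y=|y|$, for which $\opnm A=1$, and we let $\psi=\frac12|\cdot|^2$.

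Put $\hx=v_n$ and $\hy=Av_n-b$. Summing the columns of $A$ gives
\[
\hy=\sum_{j=1}^n\rho^{j-1}e_j,\qquad A\xi_i=B\rho^ie_{i+1}-\sum_{j=i+2}^n\rho^{j-1}e_j\quad(0\le i<n).
\]
Hence $G(y)=\frac12|y-\hy|^2$, and for $i<n$,
\[
F(v_i)=\dual{A\xi_i,\hy}\ge\rho^{2i}(B-T),\qquad\nm{\xi_i}_\X^2\le\rho^{2i}(B^2+T)\le2BF(v_i).
\]
Take $\phi$ from Lemma~\ref{lem:kernel} with $\lambda=\kappa^2/B$. Then $D_\phi(\cdot,\hx)\le\kappa^2F$ at the vertices, and thus on $\Delta$. So the problem lies in $\Pfr(\kappa)$ with $\mu_f=\kappa^{-2}$ and $\mu_g=1$.

The pair $(E_i,E_i)$ is $f$-closed for $i\ge0$. It is $g$-closed for $i\ge1$, since a proximal step for $g$ returns a linear combination of $b$ and its data. As $AE_i\subset E_{i+1}$ and $A^*E_i\subset E_i$, induction gives $\X^k\subset E_{\lfloor k/2\rfloor}$ and $\Y^k\subset E_{\lceil k/2\rceil}$. Therefore $\G(z_k)\ge F(x_k)\ge\rho^k(B-T)$. It remains to note that, since $\rho\ge\frac12$,
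\[
\G(z_0)\le B+\frac1{2(1-\rho^2)}=\frac{\rho+\rho^2+1/2}{1-\rho^2}\le3(B-T).\qedhere
\]
\end{proof}

\section{General Deterministic Methods}\label{sec:known}
The norms in Theorem~\ref{thm:low-ff} come from inner products. A method allowed to replace $\phi$ and $\psi$ by squared norms would therefore solve that game quickly. We now show that in other geometries no choice of regularizer helps.

In this section, a method is given the spaces, norms and prox-functions, the constants $\mu_f,\mu_g,\kappa$, and the point $z_0=0$. It may perform arbitrary deterministic computations, and it learns about $(f,g,A)$ through calls of two kinds:
\begin{itemize}
\item[(a)] a product $Aw$ or $A^*w$, for any vector $w$;
\item[(b)] a minimizer of $f+\chi$ or $g+\chi$, with the minimal value, for any closed convex function $\chi$ that is finite near $0$ or near an earlier minimizer. The oracle resolves ties.
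\end{itemize}

\subsection{A prox-function on a tree}
The construction resembles the dilated entropies used for extensive-form games \cite{HGPS}. Fix $n\ge2$ and a large integer $m$. Let $\mathcal T$ be the tree of words of length $1,\dots,n$ over $m$ letters, and let $\tau^-$ be the parent of $\tau$. A \emph{branch} is a sequence $\tau_1,\dots,\tau_n$ with $\tau_k^-=\tau_{k-1}$, where $\tau_0$ is the empty word. We take $\X=\Y=\R^{\mathcal T}$ and now write coordinates as subscripts. The coordinate at the empty word is $1$ for points and $0$ for directions.

For $s\in\R^n$, let $V(s)=\sum_{k=1}^n|s_k-s_{k+1}|$ with $s_{n+1}=0$. Define the norm
\[
\nm\zeta^2:=\frac1{18}\max_{\rm branches}V(\zeta_{\tau_1},\dots,\zeta_{\tau_n})^2+\frac1n|\zeta|^2 .
\]
Put $\eta=1/(n+1)$, $q_\tau=x_{\tau^-}+\eta$ and $p_\tau=q_\tau-x_\tau$. On the open convex set $\Omega=\{x:x_\tau>-\eta/4,\ p_\tau>0\ \ \forall\,\tau\}$, let
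\[
\phi(x)=\psi(x):=\sum_{\tau\in\mathcal T}\phi_\tau(x)+\frac{|x|^2}{2n},\qquad\phi_\tau(x):=p_\tau\ln\frac{p_\tau}{q_\tau}-p_\tau+q_\tau .
\]

\begin{lem}
The function $\phi$ is a prox-function for this norm.
\end{lem}
\begin{proof}
Differentiating twice gives
\begin{equation}\label{eq:hess}
\dual{\nabla^2\phi_\tau(x)\zeta,\zeta}=\frac{(\zeta_\tau-t_\tau\zeta_{\tau^-})^2}{p_\tau},\qquad t_\tau:=\frac{x_\tau}{q_\tau}\in\big(-\tfrac13,1\big).
\end{equation}
Fix a branch and write $k$ for $\tau_k$. Put $r_k=\zeta_k-t_k\zeta_{k-1}$ and $\zeta_{n+1}=t_{n+1}=r_{n+1}=0$. Since $1-t\le2(1-|t|)$ on $[-\frac13,1]$,
\[
|\zeta_k-\zeta_{k+1}|\le2(1-|t_{k+1}|)|\zeta_k|+|r_{k+1}|\le2(|\zeta_k|-|\zeta_{k+1}|)+3|r_{k+1}| .
\]
Summing and using $\zeta_1=r_1$ yields $V(\zeta_1,\dots,\zeta_n)\le3\sum_k|r_k|$. Along the branch, $\sum_kp_k=1-x_n+n\eta<2$. Hence $V(\zeta_1,\dots,\zeta_n)^2\le18\sum_kr_k^2/p_k$, and \eqref{eq:hess} gives $\dual{\nabla^2\phi(x)\zeta,\zeta}\ge\nm\zeta^2$.
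\end{proof}

\subsection{Hiding the game along a branch}
Let $(f_\circ,g_\circ,A_\circ)$ be the game \eqref{eq:game} with $\rho=1$, and let $\delta=\sqrt{2n/m}$. Call $U=(u_1,\dots,u_n)$ \emph{admissible} if there is a branch such that each $u_k$ is supported on the children of $\tau_{k-1}$, with $|u_k|=1$ and $|u_k-e_{\tau_k}|\le\delta$. The columns of $U$ are then orthonormal. Define
\begin{equation}\label{eq:hidden}
f(Us)=f_\circ(s),\qquad g(Us)=g_\circ(s),\qquad A=UA_\circ U^\top,
\end{equation}
with $f=g=+\infty$ outside the range of $U$. The saddle point is $\hx=\hy=Uv_n$, and $F(Uv_i)=G(Uv_i)=\frac12$ for all $i<n$.

\begin{lem}\label{lem:hidden}
If $m$ is large enough in terms of $n$, then for every admissible $U$ the problem \eqref{eq:hidden} lies in $\Pff(76\ln(n+2))$, with $\mu_f=\mu_g=1/(4\ln(n+2))$.
\end{lem}
\begin{proof}
All limits are taken as $\delta\to0$ with $n$ fixed, and are uniform in $U$. For $\delta<\eta/4$ we have $U\Delta\subset\Omega$, and $p_\tau,q_\tau\ge\eta/2$ on $U\Delta$. By \eqref{eq:bidiag},
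\[
|\dual{A_\circ s,s'}|=\Big|\sum_{j<n}(s_j-s_{j+1})s_j'+\tfrac12s_ns_n'\Big|\le V(s)\max_j|s'_j|\le V(s)V(s').
\]
Also $V(U^\top\zeta)\le(\sqrt{18}+2n^{3/2}\delta)\nm\zeta$. Thus $\opnm A\le19$ for small $\delta$.

Next we bound $D_\phi(Uv_i,Uv_n)$ for $i<n$. The quadratic term contributes at most $\frac12$.

For $\tau$ off the branch, put $\delta_\tau=|(Uv_n)_\tau|$, so that $\sum\delta_\tau^2\le n\delta^2$. On $U\Delta$ we have $|t_\tau|\le2\delta_\tau/\eta$, and the direction $\zeta=U\xi_i$ satisfies $|\zeta_\tau|\le\delta_\tau$ and $|\zeta_{\tau^-}|\le1$. So \eqref{eq:hess} is at most $18\delta_\tau^2/\eta^3$, and these terms contribute $o(1)$ in total.

The $n$ terms on the branch depend continuously on the $n$ branch coordinates, so they tend to their values for $u_k=e_{\tau_k}$. In that case $p_\tau/q_\tau=r:=1/(n+2)$ at $Uv_n$, and
\[
D_{\phi_\tau}(x,Uv_n)=p_\tau\ln\frac{p_\tau}{rq_\tau}-p_\tau+rq_\tau .
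\]
At $x=Uv_i$, this vanishes on the levels $k\le i$. On the other levels $p_\tau=q_\tau$, and these numbers sum to less than $2$. The branch therefore contributes at most $2(\ln(n+2)-1+r)+o(1)$, where $r\le\frac14$.

Altogether, $D_\phi(Uv_i,\hx)\le2\ln(n+2)=F(Uv_i)/\mu_f$ for small $\delta$. By convexity, $f$ has forward growth, and so does $g$. Since $19\cdot4=76$, the proof is complete.
\end{proof}

\begin{thm}\label{thm:known}
Let $1\le N\le e^{\kappa/76}-4$. There are a normed space and a prox-function, depending only on $N$, with the following property. For every deterministic method that makes $N$ calls, some problem in $\Pff(\kappa)$ with this geometry forces its output $z$ to satisfy $\G(z)\ge\G(z_0)>0$.
\end{thm}
\begin{proof}
Take $n=N+2$ and $m>n$ as in Lemma~\ref{lem:hidden}. We construct an admissible $U$ by a resisting oracle in the manner of \cite{NY}.

First, given $\tau_{k-1}$ and at most $n$ vectors, one can choose $\tau_k$ and an admissible column $u_k$ orthogonal to all of them. Indeed, restrict the vectors to the $m$ children of $\tau_{k-1}$, and let $\Pi$ be the orthogonal projection onto their span. Its trace is at most $n$, so some child $\tau_k$ has $|\Pi e_{\tau_k}|^2\le n/m$. Let $u_k$ be the normalization of $(I-\Pi)e_{\tau_k}$. Then $|u_k-e_{\tau_k}|^2\le2|\Pi e_{\tau_k}|^2\le\delta^2$.

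Start with $u_1=e_{\tau_1}$. Before the $k$-th call, the columns $u_1,\dots,u_k$ are fixed. We attach a vector $w_k$ to the call, choose $u_{k+1}$ orthogonal to $w_1,\dots,w_k$, and answer. Since all later columns will also be orthogonal to $w_k$, we have $U^\top w_k\in E_k$.
\begin{itemize}
\item[(a)] Let $w_k$ be the queried vector. By \eqref{eq:bidiag}, the product is determined by $u_1,\dots,u_{k+1}$.
\item[(b)] Suppose the call concerns $f$; the case of $g$ is the same. Return a minimizer $x$ of $f+\chi$ over the known face $U(\Delta\cap E_k)$, with its value. The function $\chi$ is continuous at a point of this face. By the sum rule, there is $w_k\in\partial\chi(x)$ such that $x$ minimizes $f+\dual{w_k,\cdot}$ over the face. This function takes the same value at all vertices $Uv_i$ with $i\ge k$. Hence $x$ minimizes it globally, and so $x$ minimizes $f+\chi$ globally.
\end{itemize}
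Thus every answer is correct for the final problem. After $N$ calls, the method outputs $z=(x,y)$, and we choose $u_n$ orthogonal to $w_1,\dots,w_N,x,y$. Then $x$ and $y$ are either infeasible or lie in $U(\Delta\cap E_{n-1})$, where $F=G=\frac12$. Therefore $\G(z)\ge1=\G(z_0)$.
\end{proof}

\section{Conclusion}\label{sec:con}
The order of the arguments in a Bregman growth condition decides the complexity of \eqref{eq:saddle}. For Bregman proximal methods, it is linear in $\kappa$ if both variables have reverse growth, quadratic if one has only forward growth, and of order $e^{\pi\kappa}$ if both do. In particular, the inequality \eqref{eq:growth} guarantees a linear rate independent of the geometry, but no restart rule can extract a rate polynomial in $\kappa$ from it alone.

Algorithm~\ref{alg} stores its history and is mainly of theoretical interest. The lower bounds are worst-case statements over prox-functions, and do not exclude better rates for a particular one such as the entropy. The factor $4$ between Theorems~\ref{thm:up-ff} and \ref{thm:low-ff} remains open. So do the best exponent in the model of Section~\ref{sec:known}, which lies between $1/76$ and $\pi$, and the complexity of randomized methods in that model.

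\end{document}
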